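# The Optimal Effective Sample Size of Evolving Tasks under an Expected Quadratic Change Depends on the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Classification tasks that arrive over time can be learned from few samples when consecutive tasks are similar. For $k$ tasks with $n$ samples each and independent zero-mean changes with expected quadratic size $d^2$, existing guarantees give an effective sample size (ESS) of order $\min\{nk,\,n+\sqrt n/d\}$. However, these guarantees also contain a sub-Gaussian coefficient that can be of order $1/d$. This paper determines what can be guaranteed from the expected quadratic change alone. For linear classifiers in $\mathbb R^q$, we show that the optimal ESS is, up to logarithmic factors,
$$\min\Big\{nk,\ \ n+\frac{\sqrt n}{d},\ \ n+n^{1-1/q}d^{-2/q}+d^{-4/(q+1)}\Big\}.$$
The known ESS is therefore optimal for $q\le2$. For $q\ge3$ it is out of reach by polynomial factors, even if every bounded feature has expected quadratic change at most $d^2$.

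## 1 Introduction

Many classification problems, such as filtering the emails of successive years, form a sequence of tasks whose distributions change gradually. Each task can then benefit from the samples of earlier tasks (forward learning) and later tasks (backward learning). The benefit is measured by the ESS, the number of samples of a single task that would give the same guarantee.

Techniques for concept drift usually bound the size of every change. If consecutive distributions are within $d$ in total variation, one sample per task yields an optimal excess error of order $(\mathrm{VC}\cdot d)^{1/3}$, where VC is the Vapnik–Chervonenkis dimension [3, 4]. Similar bounds hold for the discrepancy [5], and without knowledge of $d$ [6]. In these results the dimension affects the constant but not the exponent.

Techniques for random changes instead describe how the mean of each feature fluctuates. Álvarez, Mazuelas and Lozano [1, 2] model the tasks as a random walk and propose incremental minimax risk classifiers (IMRCs). They express the ESS through the expected quadratic change of the features, while the tails of the changes enter the bounds in [1] through a separate coefficient $\kappa$. Random shifts in which all features have small variance are also studied in [7, 8], asymptotically and for smooth parametric losses. On the qualitative side, van Handel [9] shows that setwise convergence of random measures is uniform over separable VC classes, and that the bracketing numbers behind this fact admit no general quantitative bound. To our knowledge, no minimax rate is known for classification when only the expected quadratic change is bounded.

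This paper obtains that rate for linear classifiers. The contributions are as follows.

- We construct evolving tasks that limit the ESS to the value in the abstract. The bound covers all methods that return a linear classifier, all methods that certify their error, and all forward learning methods.
- We show that the remaining methods can save at most one dimension in the exponents.
- We present estimators that attain the lower bound up to logarithmic factors for all $n$, $k$ and $d$.
- We deduce that the coefficient $\kappa$ in [1] cannot be replaced by a constant or a logarithm when $q\ge3$.

The proofs adapt tools from geometric discrepancy. The lower bound follows the Fourier approach to irregularities of distribution for halfspaces (see [10] and [11, Ch. 6–7]). The upper bound uses cuttings and chaining. Lemma 2(a) is in essence a factorization-norm bound, with an exponent familiar from halfspace discrepancy and private range counting [12, 13].

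**Notations.** The dimension $q$ is fixed, and $c,C>0$ denote constants that depend only on $q$ and may change between occurrences. For a signed measure $w$ on instance-label pairs, $w(f)=\int f\,dw$ and $w[h]=\int y\,h(x)\,dw$. The standard Gaussian distribution on $\mathbb R^q$ and its density are both denoted by $\gamma$. The symbols $\langle\cdot,\cdot\rangle$, $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to $\gamma$.

## 2 Preliminaries

This section formulates the problem and recalls the guarantees of IMRCs.

### 2.1 Problem formulation

Let $\mathcal Z=\mathbb R^q\times\{-1,1\}$, and let $\mathcal H$ be the class of linear classifiers $h(x)=\operatorname{sign}(v^{\mathrm T}x-v_0)$, with $\operatorname{sign}(0)=1$. Each of them is a pointwise limit of classifiers with rational coefficients, and we restrict to those whenever measurability is needed. The error probability of a classifier $h$ under a distribution $p$ is $\ell(h,p)=(1-p[h])/2$.

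Let $p_1,\dots,p_k$ be random distributions on $\mathcal Z$ with changes $w_t=p_t-p_{t-1}$. For $d\in(0,1]$, we call the sequence **$d$-evolving** if $p_1,w_2,\dots,w_k$ are independent and
$$\mathbb E\,w_t(f)=0,\qquad \mathbb E\,w_t(f)^2\le d^2\qquad\text{for every measurable } f:\mathcal Z\to[-1,1].\tag{1}$$
This is the evolving task assumption of [1], with $p_1$ independent of the changes and with the expected quadratic change bounded for all feature mappings at once. Given the distributions, the sample sets $D_1,\dots,D_k$ are independent, and $D_t$ contains $n$ i.i.d. samples from $p_t$.

A learning method knows $n,k,d$ and a target task $j$. It observes all the sample sets and returns a possibly randomized classifier $\hat h$. Its **excess error** is $\ell(\hat h,p_j)-R_j^*$, where $R_j^*=\inf_{h\in\mathcal H}\ell(h,p_j)$. Forward learning is the case $j=k$.

A method may also return a number $\hat R$ intended as an upper bound on its error, which is the role of the minimax risk in IMRCs. Its **certified excess error** is then
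$$\big(\ell(\hat h,p_j)-\hat R\big)_++\big(\hat R-R_j^*\big)_+ .$$
An expected error of order $N^{-1/2}$ corresponds to an ESS of order $N$.

### 2.2 Guarantees of incremental minimax risk classifiers

Given a feature mapping $\Phi:\mathcal Z\to[-1,1]^m$, IMRCs estimate the mean vector $\boldsymbol\tau_j^\infty=p_j(\Phi)$ by Kalman filtering and smoothing. Theorems 1–4 in [1] rest on the bound, valid with probability $1-\delta$,
$$\|\hat{\boldsymbol\tau}_j-\boldsymbol\tau_j^\infty\|_\infty\lesssim(\kappa+1)\sqrt{\frac{\log(2m/\delta)}{N_{\rm IMRC}}},\qquad N_{\rm IMRC}=\min\Big\{nk,\ n+\frac{\sqrt n}{d}\Big\}.\tag{2}$$
Here $\kappa$ bounds the ratios between sub-Gaussian parameters and the standard deviations used by the method. Assumption (1) only ensures a ratio of order $1/d$ for the changes. With such a $\kappa$, bound (2) is vacuous whenever $N_{\rm IMRC}\gg n$.

We show that, under (1) alone, the role of $N_{\rm IMRC}$ is taken by
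$$N_q=\min\big\{N_{\rm IMRC},\ \ n+n^{1-1/q}d^{-2/q}+d^{-4/(q+1)}\big\}.\tag{3}$$

## 3 Limits of forward and backward learning

This section describes the hard sequences of tasks and the lower bounds they provide.

### 3.1 Changes concentrated on slabs

The instances are standard Gaussian in all the tasks, and only the regression function $\mathbb E[y\mid x]$ changes. A change adds to it a pattern of amplitude $\alpha$, supported on a random slab with width of order $r$. The pattern alternates in sign across the slab, so that it is almost orthogonal to slowly varying features.

A linear classifier aligned with the slab gains about $\alpha r$. There are about $r^{-q}$ essentially different slabs, and a bounded feature can be aligned with only about $r^{-1}$ of them. Hence every feature has an expected quadratic change of order at most $(\alpha r)^2r^{q-1}$.

The $n$ samples of the target task do not reveal the change if $n\alpha^2r$ is small. Later tasks do reveal it. However, a second change of the same kind at step $j+1$ hides which of the two affected the target. Optimizing $\alpha$ and $r$ gives (3).

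### 3.2 Lower bounds on the effective sample size

The following result holds for every choice of the parameters.

**Theorem 1.** Let $q,n,k\ge1$, $d\in(0,1]$ and $j\in\{1,\dots,k\}$. For every method there is a $d$-evolving sequence with standard Gaussian instances such that:

1. if the method returns a linear classifier, its expected excess error is at least $c/\sqrt{N_q}$;
2. if the method returns any classifier and a number $\hat R$, its expected certified excess error is at least $c/\sqrt{N_q}$;
3. if $j=k$ and the method returns any classifier, its expected excess error is at least $c/\sqrt{N_q}$.

*Proof.* See Appendix B.

The term $N_{\rm IMRC}$ in this bound comes from a simple random walk with steps bounded by $d$. Thus the ESS in [1] cannot be improved by more than a constant even for sub-Gaussian changes. The dimension-dependent term needs only two nonzero changes.

Theorem 1 does not cover methods that use later tasks, return nonlinear classifiers and give no certificate. Such a method can exploit both slabs without deciding which came first. The next result limits this advantage.

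**Theorem 2.** Let $q\ge2$, and let $n,k,d,j$ be as above. For every method there is a $d$-evolving sequence on which its expected excess error is at least
$$\frac{c}{\sqrt{N_{q-1}}\,\log(2N_{q-1})}.$$

*Proof.* See Appendix C.

The exponents therefore deteriorate with the dimension for all methods.

## 4 Learning with optimal performance guarantees

This section presents estimators of the errors of all linear classifiers and shows that they attain the ESS in (3).

### 4.1 Estimators

We construct estimates $\hat\tau(h)$ of $p_j[h]$ and set $\hat\ell(h)=(1-\hat\tau(h))/2$. Assume $q\ge2$, since the line can be embedded in the plane. We also replace $d$ by $\max\{d,(nk)^{-q}\}$, which preserves (1) and does not change $N_q$.

**One window.** Suppose $n^{q+1}d^2\le1$. Take $T=\min\{k,\lceil1/(d\sqrt n)\rceil\}$ consecutive tasks that include $j$. Set $\hat\tau(h)=\hat p[h]$, where $\hat p$ is the empirical distribution of their samples.

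**One window per scale.** Suppose $n^{q+1}d^2>1$. Let $K=2^L$ be the largest power of two not exceeding $\max\{1,\min\{k,(nd^2)^{-1/q}\}\}$. If $K=1$, use the empirical distribution of $D_j$. Otherwise proceed as follows.

1. From each $D_t$, take disjoint parts $D_t'$ and $D_t''$ of size $\lfloor n/2\rfloor$.
2. Choose intervals of tasks $I_0\supset I_1\supset\dots\supset I_L=\{j\}$ with $|I_l|=K2^{-l}$. Let $t_l=\min I_l$, and let $\hat p_l$ be the empirical distribution of the sets $D_t''$ with $t\in I_l$. Set $I_{L+1}=I_L$ and $\hat p_{L+1}=\hat p_L$.
3. Measure the distance between classifiers at level $l$ by their frequency of disagreement on $D'_{t_l}$. Let $\mathcal G_l\subset\mathcal H$ be a maximal set with pairwise distances larger than $2^{-l}$.
4. For $h\in\mathcal H$, put $h_{L+1}=h$. For $l=L,\dots,0$, let $h_l$ be the element of $\mathcal G_l$ closest to $h_{l+1}$ at level $l$. With $h_{-1}=0$, return
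$$\hat\tau(h)=\sum_{l=0}^{L+1}\hat p_l[h_l-h_{l-1}].\tag{4}$$

Coarse differences between classifiers are thus estimated with many tasks, and fine differences with few. Each net $\mathcal G_l$ is built at the start of its window, so it is independent of the changes inside that window.

### 4.2 Performance guarantees and effective sample sizes

The following result bounds the error of all the estimates simultaneously.

**Theorem 3.** For all $q,n,k\ge1$, $d\in(0,1]$, $j\in\{1,\dots,k\}$ and every $d$-evolving sequence,
$$\mathbb E\sup_{h\in\mathcal H}\big|\hat\ell(h)-\ell(h,p_j)\big|\le\frac{C\log^2(2N_q)}{\sqrt{N_q}}.\tag{5}$$

*Proof.* See Appendices D and E.

Let $\hat h\in\mathcal H$ minimize $\hat\ell$ up to $N_q^{-1/2}$, and let $\hat R=\hat\ell(\hat h)$. Both the excess error and the certified excess error then satisfy (5), with a larger constant. Hence Theorem 1 is tight up to logarithmic factors in all three cases. No assumption is made on the distribution of the instances or on the tails of the changes.

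## 5 Comparison with existing guarantees

The table shows the order of the ESS for long sequences, that is, when the term $nk$ is inactive. The optimal values are given up to logarithmic factors.

| | $d\ge n^{-1/2}$ | $n^{-(q+1)/2}\le d\le n^{-1/2}$ | $d\le n^{-(q+1)/2}$ |
|---|---|---|---|
| ESS in [1], given a constant $\kappa$ | $n$ | $\sqrt n/d$ | $\sqrt n/d$ |
| Optimal under (1), $q\le2$ | $n$ | $\sqrt n/d$ | $\sqrt n/d$ |
| Optimal under (1), $q\ge3$ | $n$ | $n^{1-1/q}d^{-2/q}$ | $d^{-4/(q+1)}$ |

To multiply the sample size by a factor $g\le n$, the first row requires $nd^2$ of order $g^{-2}$, while the last row requires order $g^{-q}$. For $n=1$ and $q\ge6$, the ESS $d^{-4/(q+1)}$ is even smaller than the ESS $d^{-2/3}$ for adversarial changes bounded by $d$.

The lower bound also applies directly to the mean vectors used by IMRCs.

**Corollary 4.** There is a feature mapping $\Phi:\mathcal Z\to\{-1,1\}^m$ with $m\le CN_q^{q/2}$ such that every estimator satisfies $\mathbb E\|\hat{\boldsymbol\tau}_j-\boldsymbol\tau_j^\infty\|_\infty\ge c/\sqrt{N_q}$ on some $d$-evolving sequence.

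*Proof.* By (F2) in Appendix A, there are $m\le C\varepsilon^{-q}$ linear classifiers such that each $h\in\mathcal H$ disagrees with one of them on a set of $\gamma$-measure at most $\varepsilon$. Use their functions $y\,h(x)$ as features. For Gaussian instances, the classifier with the largest estimated mean has excess error at most $\|\hat{\boldsymbol\tau}_j-\boldsymbol\tau_j^\infty\|_\infty+\varepsilon$. Apply Theorem 1 with $\varepsilon$ equal to half its lower bound. ∎

This does not contradict [1], because $\kappa$ is large for the slab changes. It shows that, for $q\ge3$, no estimator satisfies (2) with a constant or a logarithm in place of $\kappa$.

## 6 Conclusion

The paper characterizes, up to logarithmic factors, the ESS that the expected quadratic change guarantees for linear classification of evolving tasks. The ESS of IMRCs is optimal, and in dimensions one and two it can be attained without tail conditions. From dimension three on, the expected quadratic change alone yields a polynomially smaller ESS.

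We have not determined the exact logarithmic factors or the dependence of the constants on $q$. For uncertified nonlinear classifiers with backward learning, the optimal ESS is only shown to lie between $N_q$ and $N_{q-1}$, up to logarithms.

## References

[1] V. Álvarez, S. Mazuelas, J. A. Lozano. Minimax forward and backward learning of evolving tasks with performance guarantees. NeurIPS, 2023.

[2] V. Álvarez, S. Mazuelas, J. A. Lozano. Supervised learning with evolving tasks and performance guarantees. JMLR, 2025.

[3] R. D. Barve, P. M. Long. On the complexity of learning from drifting distributions. COLT, 1996.

[4] P. M. Long. The complexity of learning according to two models of a drifting environment. Machine Learning, 1999.

[5] M. Mohri, A. Muñoz Medina. New analysis and algorithm for learning with drifting distributions. ALT, 2012.

[6] A. Mazzetto, E. Upfal. An adaptive algorithm for learning with unknown distribution drift. NeurIPS, 2023.

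[7] Y. Jeong, D. Rothenhäusler. Out-of-distribution generalization under random, dense distributional shifts. arXiv:2404.18370.

[8] Y. Jeong, R. Johari, D. Rothenhäusler, E. Fox. Optimal empirical risk minimization under temporal distribution shifts. arXiv:2507.13287.

[9] R. van Handel. The universal Glivenko–Cantelli property. arXiv:1009.4434.

[10] L. Brandolini, L. Colzani, G. Travaglini. Irregularities of distribution for bounded sets and half-spaces. arXiv:2209.11435.

[11] J. Matoušek. *Geometric Discrepancy*. Springer, 1999.

[12] S. Muthukrishnan, A. Nikolov. Optimal private halfspace counting via discrepancy. STOC, 2012.

[13] J. Matoušek, A. Nikolov, K. Talwar. Factorization norms and hereditary discrepancy. IMRN, 2020.

[14] B. Chazelle, J. Friedman. A deterministic view of random sampling and its use in geometry. Combinatorica, 1990.

[15] J. Matoušek. Efficient partition trees. Discrete & Computational Geometry, 1992.

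[16] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. JCTA, 1995.

[17] G. Pisier. Grothendieck's theorem, past and present. Bulletin of the AMS, 2012.

[18] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. ESAIM: Probability and Statistics, 2005.

## Appendix A. Standard results used in the proofs

**(F1) Cuttings** [14, 15]. For every finitely supported probability $\nu$ on $\mathcal H$ and every $\rho\ge1$, there is a Borel partition of $\mathbb R^q$ into at most $C\rho^q$ cells with the following property. For each cell, the classifiers that are not constant on it have $\nu$-probability at most $1/\rho$.

The weighted cutting lemma is usually stated for hyperplanes that meet the interiors of generalized simplices. To obtain the form above, choose one representative point for each sign pattern of the classifiers in the support of $\nu$. Shift the hyperplanes slightly, so that the representatives keep their patterns and lie on no hyperplane. Take a cutting of the shifted hyperplanes, and move each representative into the interior of a simplex without changing its pattern. Finally, assign every point to the simplex of its representative.

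**(F2) Packings** ([16]; [11, Sec. 5.3], with shatter function $O(m^q)$). For any distribution on $\mathbb R^q$ and $\varepsilon\in(0,1]$, a set of linear classifiers with pairwise disagreement probabilities larger than $\varepsilon$ has at most $C\varepsilon^{-q}$ elements.

**(F3) Little Grothendieck inequality** [17, Sec. 5]. If $U$ is a linear map from a finite-dimensional real space $\ell_\infty$ to a Hilbert space, then $\sum_i\|Uf_i\|^2\le\frac\pi2\|U\|^2\,\|\sum_if_i^2\|_\infty$.

**(F4) VC bounds** (see [18]). Let $\mathcal A$ be a class of sets with VC dimension at most $C$. Let $\hat p$ be the empirical distribution of $n'$ independent points with average distribution $\bar p$, and let $\Lambda=\log(2n')$. If $\bar p(A)\le\Delta$ for all $A\in\mathcal A$, then
$$\mathbb E\sup_{A}|\hat p(A)-\bar p(A)|\le C\big(\sqrt{\Delta\Lambda/n'}+\Lambda/n'\big).\tag{6}$$
Identical distributions are not needed. Indeed, symmetrization, Sauer's lemma and the maximal inequality for Rademacher sums show that the left side $e$ satisfies $e\le C\sqrt{\Lambda(\Delta+e)/n'}$.

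For i.i.d. points and any such class, the relative deviation inequality gives
$$\mathbb E\sup_A\big(\bar p(A)-2\hat p(A)\big)\le C\Lambda/n'.\tag{7}$$

## Appendix B. Proof of Theorem 1

For $b:\mathbb R^q\to[-\frac12,\frac12]$, let $p^b$ be the distribution with $x\sim\gamma$ and $\mathbb E[y\mid x]=b(x)$. The excess error of a classifier $h$ under $p^b$ is
$$\tfrac12\big(\Gamma(b)-\langle b,h\rangle\big),\qquad\text{where }\ \Gamma(b)=\sup_{g\in\mathcal H}\langle b,g\rangle .$$
For $|f|\le1$, we have $p^b(f)-p^{b'}(f)=\langle b-b',g\rangle$, where $g=(f(\cdot,1)-f(\cdot,-1))/2$ satisfies $|g|\le1$.

The $\chi^2$-divergence between $p^b$ and $p^{b'}$ is at most $\frac43\|b-b'\|_2^2$. By Pinsker's inequality, the data generated by two sequences $(b_t)$ and $(b_t')$ are at total variation distance
$$\mathrm{TV}\le\Big(n\sum_t\|b_t-b'_t\|_2^2\Big)^{1/2}.\tag{8}$$

We repeatedly use the two-point argument. If two nonnegative losses add up to at least $\varepsilon$ for every output, their expectations under two data distributions add up to at least $\varepsilon(1-\mathrm{TV})$.

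It suffices to treat each of the three terms in the minimum that defines $N_q$ separately.

### B.1 The terms $nk$ and $n+\sqrt n/d$

In this part each $b_t$ is a constant function. The best linear classifier is then a Bayes classifier, so all excess errors are nonnegative. For constants $b>0>b'$, the two excess errors of any classifier add up to at least $\min\{|b|,|b'|\}$. The certified excess error is at least the excess error, so the bounds below apply to all methods.

Taking $b_1=\dots=b_k=\pm1/(4\sqrt{nk})$ with a uniform sign gives the lower bound $c/\sqrt{nk}$.

Next, let $T=\lceil1/(d\sqrt n)\rceil$ and $\delta=c_1/(T\sqrt n)\le c_1d$, for a small constant $c_1$. Let $\xi_i$ be independent uniform signs for $j-T<i\le j+T$, and zero otherwise. The indexes may fall outside $\{1,\dots,k\}$. Set $b_t=\delta\sum_{i\le t}\xi_i$. Then $|b_t|\le2c_1$, and the sequence is $d$-evolving.

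Split the signs into two consecutive blocks of length $T$. Consider the event that

- the two block sums have opposite signs and absolute values at least $\sqrt T/2$, and
- all partial sums within each block have absolute value at most $C\sqrt T$.

For a large enough $C$, this event has probability at least $c$, by the Paley–Zygmund and Kolmogorov inequalities.

Exchanging the blocks preserves the law of the signs and the event. On the event, the exchange alters $b_t$ only for $|t-j|<T$, and by at most $C\delta\sqrt T$. Thus (8) gives $\mathrm{TV}\le Cc_1\le\frac12$. The exchange also reverses the sign of $b_j$. The two-point argument yields an expected excess error of at least
$$c\,\delta\sqrt T\ge c\,(n+\sqrt n/d)^{-1/2}.$$

For $q=1$ the third term is $n+2d^{-2}\ge\frac23(n+\sqrt n/d)$, so the proof is complete in that case. From now on, $q\ge2$.

### B.2 Random slabs

Define
$$\chi=2^{-q}\sum_{i=0}^{q-1}(-1)^i\binom{q-1}{i}\mathbb I_{[i,i+1)},\qquad\psi(t)=\chi(t)-\chi(t-1).$$
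Then $|\psi|\le1$, $\psi$ vanishes outside $[0,q+1)$, and $\psi=2^{-q}$ on $[0,1)$. Since $2^q\psi$ is the $q$-th finite difference of $\mathbb I_{[0,1)}$, its Fourier transform satisfies
$$|\hat\psi(\omega)|^2\le|\sin\pi\omega|^{2q}\le(\pi|\omega|)^{q-1}.\tag{9}$$

For $r\in(0,1]$ and $\alpha>0$, a **random slab** is the function
$$\beta(x)=\xi\,\alpha\,\psi\big((u^{\mathrm T}x-s)/r\big),$$
where $\xi\in\{-1,1\}$, $u\in\mathbb S^{q-1}$ and $s\in[0,1]$ are independent and uniform.

**Lemma 1.** A random slab has the following properties.

(a) $\|\beta\|_1\le C\alpha r$, $\ \|\beta\|_2^2\le C\alpha^2r$ and $\Gamma(\beta)\ge c\alpha r$.

(b) $\mathbb E\langle\beta,g\rangle^2\le C\alpha^2r^{q+1}$ for every $|g|\le1$.

(c) If the line normal to $h\in\mathcal H$ makes an angle $\theta\in(0,\pi/2]$ with the line $\mathbb Ru$, then $|\langle\beta,h\rangle|\le C\alpha r^2/\sin\theta$. For constant $h$, this holds with $\theta=\pi/2$.

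*Proof.* (a) The norm bounds hold because $u^{\mathrm T}x$ has a bounded density. The classifiers $\operatorname{sign}(u^{\mathrm T}x-s)$ and $\operatorname{sign}(u^{\mathrm T}x-s-r)$ differ exactly on the set $\{s\le u^{\mathrm T}x<s+r\}$. This set has $\gamma$-measure at least $cr$, and $\beta=\xi\alpha2^{-q}$ on it. Hence one of the two classifiers, or its negative, has inner product at least $c\alpha r$ with $\beta$.

(b) Let $G=g\gamma$, whose Lebesgue $L^2$ norm is at most one. The function
$$F_u(s)=\int\psi\big((u^{\mathrm T}x-s)/r\big)\,G(x)\,dx$$
has Fourier transform $r\,\hat\psi(-r\omega)\,\hat G(\omega u)$. By Plancherel's theorem and (9),
$$\int_0^1F_u(s)^2\,ds\le Cr^{q+1}\int_{\mathbb R}|\omega|^{q-1}|\hat G(\omega u)|^2\,d\omega .$$
In polar coordinates, the average of the last integral over $u$ is a constant multiple of $\int_{\mathbb R^q}|\hat G|^2\le1$.

(c) Choose a vector $e$ orthogonal to the normal of $h$, with $u^{\mathrm T}e=1$ and $|e|=1/\sin\theta$. The classifier $h$ is invariant under translation by $re$. A change of variables gives
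$$\langle\beta,h\rangle=\xi\alpha\int\chi\big((u^{\mathrm T}x-s)/r\big)\,h(x)\,\big(\gamma(x)-\gamma(x+re)\big)\,dx .$$
The integral of $|\nabla\gamma|$ over any slab of width $qr$ is at most $Cr$. Writing the difference of densities as an integral of the gradient gives the bound $C\alpha r\cdot r|e|$. ∎

### B.3 The dimension-dependent term

For small constants $r_0$ and $c_0$, take
$$r=\min\big\{r_0,\ \max\{d^{2/(q+1)},(nd^2)^{1/q}\}\big\},\qquad\alpha=\frac{c_0}{\sqrt{1+nr}}.$$
These values satisfy $\alpha^2r^{q+1}\le c_0^2d^2$ and $n\alpha^2r\le c_0^2$. They also satisfy
$$(\alpha r)^{-2}=c_0^{-2}\big(r^{-2}+n/r\big)\le C\big(n+n^{1-1/q}d^{-2/q}+d^{-4/(q+1)}\big).$$
It remains to prove the lower bound $c\alpha r$.

Let $\beta_1,\beta_2$ be random slabs and let $B_1,B_2$ be uniform in $\{0,1\}$, all independent. Set
$$b_t=0\ \ (t<j),\qquad b_j=B_1\beta_1,\qquad b_t=B_1\beta_1+B_2\beta_2\ \ (t>j).$$
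For small $c_0$ we have $|b_t|\le\frac12$, and the sequence is $d$-evolving by Lemma 1(b). The pairs of configurations compared below differ only in $b_j$. By (8) and Lemma 1(a), they satisfy $\mathrm{TV}\le Cc_0\le\frac12$.

*Linear classifiers.* With probability at least $c$, we have $B_1=B_2=1$ and the lines $\mathbb Ru_1,\mathbb Ru_2$ make an angle of at least $\pi/4$. On this event, exchange $\beta_1$ and $\beta_2$. The normal of any nonconstant $h\in\mathcal H$ makes an angle of at least $\pi/8$ with one of the two lines. By Lemma 1(a) and (c), every $h\in\mathcal H$ therefore has excess error at least $c\alpha r-C\alpha r^2$ in one of the two configurations. For small $r_0$ this is at least $c\alpha r/2$, and the two-point argument applies.

*Certified errors.* Pair the configuration $(B_1,B_2,\beta_1,\beta_2)=(1,0,\beta,\beta')$ with $(0,1,\beta',\beta)$. In the first, $R_j^*=(1-\Gamma(\beta))/2$. In the second, every classifier has error $1/2$. The two certified excess errors add up to at least
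$$\big(\hat R-\tfrac12+\tfrac12\Gamma(\beta)\big)_++\big(\tfrac12-\hat R\big)_+\ge\tfrac12\Gamma(\beta)\ge c\alpha r,$$
and the two-point argument applies again.

*Forward learning.* Let $j=k$. If $B_1=0$, the excess error is zero. If $B_1=1$, pairing $\beta_1$ with $-\beta_1$ gives
$$\mathbb E\big[\langle\beta_1,\hat h\rangle\mid B_1=1\big]\le Cc_0\cdot\sup\|\beta_1\|_1\le Cc_0\,\alpha r .$$
For small $c_0$, this is at most half the lower bound on $\Gamma(\beta_1)$. ∎

## Appendix C. Proof of Theorem 2

The bounds in Appendix B.1 hold for all methods, so only the third term of $N_{q-1}$ needs proof. Denote that term by $N'$. For a large constant $A\ge1$ and a small constant $c_0$, take
$$r=\min\big\{1,\max\{d^{2/q},(nd^2)^{1/(q-1)}\}\big\},\qquad\alpha=\frac{c_0}{\sqrt{1+nr}\,\log(2/r)},\qquad J=\lceil A/r\rceil .$$
We will choose $A$ first and $c_0$ second. Since $r^{-2}+n/r\le2N'$, it suffices to prove the lower bound $c\alpha r$.

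Let $\beta_0,\dots,\beta_J$ be independent random slabs, and let $S=\beta_1+\dots+\beta_J$. Set
$$b_t=0\ \ (t<j),\qquad b_j=\beta_0,\qquad b_t=\beta_0+S\,\mathbb I\{\sup_x|S(x)|\le\tfrac14\}\ \ (t>j).$$
Both changes are symmetric, and they are independent. By Lemma 1(b), their expected quadratic changes are at most $CJ\alpha^2r^{q+1}\le CAc_0^2d^2$. So the sequence is $d$-evolving for small $c_0$.

Let $Q$ be the maximum over $x$ of the number of indexes $i\in\{0,\dots,J\}$ with $0\le u_i^{\mathrm T}x-s_i<(q+1)r$. For each $x$, this condition defines an intersection of two halfspaces in $(u,s)$, with probability at most $(q+1)r$. Bound (6) gives $\mathbb EQ\le CA\log(2/r)$. The event $\Omega=\{\alpha Q\le\frac14\}$ therefore fails with probability at most $CAc_0$.

The event $\Omega$ is invariant under permutations of the slabs. On it, $b_t=\sum_{i=0}^J\beta_i$ for all $t>j$.

Let $\tilde h$ be the output of the method when $D_j$ is replaced by a sample set from $p^0$. By (8), this replacement changes $\mathbb E\langle\beta_0,\hat h\rangle$ by at most $Cc_0\alpha r$. On $\Omega$, the conditional law of $\tilde h$ is a symmetric function of the slabs. Hence
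$$\mathbb E\big[\mathbb I_\Omega\langle\beta_0,\tilde h\rangle\big]=\frac{\mathbb E\big[\mathbb I_\Omega\langle\sum_i\beta_i,\tilde h\rangle\big]}{J+1}\le\frac{\big(\mathbb E\|\sum_i\beta_i\|_2^2\big)^{1/2}}{J+1}\le C\alpha\sqrt{\frac r{J+1}}\le\frac{C\alpha r}{\sqrt A}.$$
Adding the contribution of the complement of $\Omega$, we obtain
$$\mathbb E\langle\beta_0,\hat h\rangle\le C\alpha r\,\big(A^{-1/2}+Ac_0\big).$$
For large $A$ and then small $c_0$, this is at most half the lower bound on $\Gamma(\beta_0)$. ∎

## Appendix D. Uniform bounds for the changes

Let $q\ge2$. Let $\mathcal F$ consist of the functions $y\,h(x)$ and $\mathbb I\{h(x)\ne g(x)\}$, for $h,g\in\mathcal H$.

**Lemma 2.** Let $w$ be a random finite signed measure on $\mathcal Z$ with $\mathbb E\,w(f)^2\le\sigma^2$ for all $|f|\le1$.

(a) For a fixed set $\mathcal G\subset\mathcal F$ of $m$ functions,
$$\mathbb E\max_{f\in\mathcal G}|w(f)|\le C\sigma\,m^{(q-1)/(2q)}.$$

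(b) If $w\ge-\mu$ almost surely, for a fixed measure $\mu$ of mass $a$, then for every $\rho\ge1$,
$$\mathbb E\sup_{f\in\mathcal F}|w(f)|\le C\big(\sigma\rho^{(q-1)/2}+a/\rho\big).$$

(c) If in addition $w(\mathcal Z)=0$, then for every $\varepsilon>0$,
$$\mathbb P\Big\{\sup_{f\in\mathcal F}|w(f)|>\varepsilon\Big\}\le C\sigma^2a^{q-1}\varepsilon^{-(q+1)}.$$

*Proof.* By monotone convergence, it suffices in (b) to consider a finite set $\mathcal G\subset\mathcal F$. Let $f^*\in\mathcal G$ maximize $|w(f)|$. Say that $f$ *crosses* a cell if one of the at most two classifiers that define $f$ is not constant on it.

Fix an integer $L\ge0$. Apply (F1) to the classifiers of a random function whose law is the average of the law of $f^*$ and the uniform law on $\mathcal G$. For $l=0,\dots,L$, this gives a deterministic partition $\mathcal P_l$ with at most $C2^{lq}$ cells. Each cell is crossed by $f^*$ with probability at most $4\cdot2^{-l}$, and by at most $4|\mathcal G|2^{-l}$ members of $\mathcal G$.

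Let $\phi_l$ move each instance to a fixed point of its cell in $\mathcal P_l$, keeping the label. Define $\pi_L=\phi_L$ and $\pi_{l-1}=\phi_{l-1}\circ\pi_l$.

For any fixed finite partition of $\mathcal Z$ into sets $A$, we have
$$\sum_A\mathbb E\,w(A)^2\le\sigma^2.\tag{10}$$
This follows by applying the hypothesis to $\sum_A\pm\mathbb I_A$ and averaging over the signs.

The map $\pi_l$ has at most $C2^{lq}$ fibers. On the fiber $A=\{\pi_l=z_A\}$, the function $f\circ\pi_l-f\circ\pi_{l-1}$ equals the constant
$$c_A(f)=f(z_A)-f(\phi_{l-1}z_A)\in[-2,2].$$
This constant is zero unless $f$ crosses the cell of $\mathcal P_{l-1}$ that contains the instance of $z_A$. Hence $\sum_A\mathbb E\,c_A(f^*)^2\le C2^{l(q-1)}$. The Cauchy–Schwarz inequality and (10) give
$$\mathbb E\big|w(f^*\circ\pi_l-f^*\circ\pi_{l-1})\big|\le C\sigma2^{l(q-1)/2}.$$
In the same way, $\mathbb E|w(f^*\circ\pi_0)|\le C\sigma$. Summing over $l$,
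$$\mathbb E|w(f^*\circ\pi_L)|\le C\sigma2^{L(q-1)/2}.\tag{11}$$

The remainder $e_f=f-f\circ\pi_L$ satisfies $|e_f|\le2\,\mathbb I_{V_f}$. Here $V_f$ is the set of pairs whose instance lies in a cell of $\mathcal P_L$ crossed by $f$.

(a) We have $\sum_{f\in\mathcal G}e_f^2\le16\,m2^{-L}$ pointwise. The functions $e_f$ are simple, so (F3) applies to the map $f\mapsto w(f)\in L^2(\mathbb P)$. It gives
$$\big(\mathbb E|w(e_{f^*})|\big)^2\le\sum_{f\in\mathcal G}\mathbb E\,w(e_f)^2\le C\sigma^2m2^{-L}.$$
Combine this with (11), taking $m^{1/q}\le2^L<2m^{1/q}$.

(b) Since $|w|\le w+2\mu$, we have $|w(e_{f^*})|\le2w(V_{f^*})+4\mu(V_{f^*})$. The Cauchy–Schwarz argument above, applied to the cells of $\mathcal P_L$, gives $\mathbb E|w(V_{f^*})|\le C\sigma2^{L(q-1)/2}$. In addition, $\mathbb E\,\mu(V_{f^*})\le4a2^{-L}$. Combine these bounds with (11), taking $\rho\le2^L<2\rho$.

(c) The supremum is at most $2a$, so assume $\varepsilon<2a$. Let $P>0$ be the probability to be bounded. Conditionally on the event, the hypotheses of (b) hold with $\sigma^2/P$ in place of $\sigma^2$. Thus, for a constant $C_1\ge1$,
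$$\varepsilon\le C_1\big(\sigma P^{-1/2}\rho^{(q-1)/2}+a/\rho\big).$$
Taking $\rho=2C_1a/\varepsilon$ proves the claim. ∎

The next lemma exploits the independence of the changes. Independent changes cannot remove the same probability mass twice, and this limits the largest change in the whole sequence.

**Lemma 3.** Consider a $d$-evolving sequence, a set $I\subset\{2,\dots,k\}$ of $T$ indexes, and fixed coefficients $|c_t|\le1$. With $\Lambda=\log(e/d)$,
$$\mathbb E\sup_{h\in\mathcal H}\Big|\sum_{t\in I}c_tw_t[h]\Big|\le C\big(d\sqrt{T\Lambda}+d^{2/(q+1)}\Lambda\big).$$

*Proof.* Assume $T\ge1$, condition on $p_1$, and restrict to a finite set $\mathcal G\subset\mathcal H$. Move each instance to a fixed representative of its sign pattern under $\mathcal G$. This preserves (1) and the values $w_t[h]$ for $h\in\mathcal G$. So we may assume that all measures are supported on one finite set.

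Define $\mu_t(z)=-\operatorname{ess\,inf}w_t(\{z\})$, which is nonnegative because $w_t$ has zero mean. By independence, the essential infimum of $p_k(\{z\})$ is $p_1(\{z\})-\sum_t\mu_t(z)$. This number is nonnegative, so the masses $a_t$ of the measures $\mu_t$ satisfy
$$\sum_ta_t\le1.$$
In particular, the measure $\sum_t|w_t|$ has mass at most $2$.

Let $B=\max_t\max_{h\in\mathcal G}|w_t[h]|$. By Lemma 2(c) and $q\ge2$,
$$\mathbb P\{B>\varepsilon\}\le Cd^2\varepsilon^{-(q+1)}\sum_ta_t^{q-1}\le Cd^2\varepsilon^{-(q+1)}.$$
Integrating this tail gives $\mathbb EB^2\le Cd^{4/(q+1)}$.

Given the changes, apply (F2) to the normalized instance marginal of $\sum_t|w_t|$. It provides a subset $\mathcal G'\subset\mathcal G$ with $\log|\mathcal G'|\le C\Lambda$, such that each $h\in\mathcal G$ has some $g\in\mathcal G'$ with $\sum_t|w_t[h]-w_t[g]|\le d^2$.

Let $V=\max_{h\in\mathcal G}\sum_{t\in I}w_t[h]^2$. Symmetrization and the maximal inequality for Rademacher sums over $\mathcal G'$ give
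$$\mathbb E\max_{h\in\mathcal G}\Big|\sum_{t\in I}c_tw_t[h]\Big|\le2d^2+C\sqrt{\Lambda\,\mathbb EV}.$$

Now apply the same steps to the variables $w_t[h]^2$. Their means are at most $d^2$. They also satisfy $|w_t[h]^2-w_t[g]^2|\le4|w_t[h]-w_t[g]|$ and $\sum_{t\in I}w_t[h]^4\le B^2V$. Hence
$$\mathbb EV\le Td^2+8d^2+C\sqrt{\Lambda\,\mathbb EB^2\,\mathbb EV}.$$
It follows that $\mathbb EV\le C(Td^2+\Lambda\,\mathbb EB^2)$, which proves the lemma. ∎

## Appendix E. Proof of Theorem 3

Since $\frac23N_2\le N_1\le N_2$, the case $q=1$ follows from the case $q=2$. Let $q\ge2$ and write $N=N_q$. After the replacement of $d$ in Section 4.1, we have $1/d\le N^q$. Also $n\le N$. Thus all the logarithms below are at most $C\Lambda$, where now $\Lambda=\log(2N)$.

We will use the equivalence
$$n^{1-1/q}d^{-2/q}\le d^{-4/(q+1)}\iff n^{q+1}d^2\le1.\tag{12}$$

### E.1 One window

Suppose $n^{q+1}d^2\le1$. Then $N\le3d^{-4/(q+1)}$ by (12). In addition, $N\le2\sqrt n/d$ and $N\le2nT$.

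Let $\bar p$ be the average of the distributions in the window. The difference $\bar p-p_j$ is a combination of $T-1\le1/(d\sqrt n)$ changes with coefficients in $[-1,1]$. Apply (6) to $\hat p-\bar p$, conditionally on the distributions, and Lemma 3 to $\bar p-p_j$. This gives
$$\mathbb E\sup_h\big|\hat\tau(h)-p_j[h]\big|\le C\Lambda\Big(\frac1{\sqrt{nT}}+\Big(\frac d{\sqrt n}\Big)^{1/2}+d^{2/(q+1)}\Big)\le\frac{C\Lambda}{\sqrt N}.$$

### E.2 One window per scale

Suppose $n^{q+1}d^2>1$. Then $K\le n$, and $N\le6nK$ by (12). If $K=1$, the theorem follows from (6). Otherwise $nd^2K^q\le1$, so that
$$dK^{(q-1)/2}\le\frac1{\sqrt{nK}}\le\frac1K.\tag{13}$$

Let $\bar p_l$ be the average of the distributions $p_t$ over $t\in I_l$. By (4),
$$\hat\tau(h)-p_j[h]=\sum_{l=0}^{L+1}(\bar p_l-p_j)[h_l-h_{l-1}]+\sum_{l=0}^{L+1}(\hat p_l-\bar p_l)[h_l-h_{l-1}].\tag{14}$$
We show that the supremum over $h$ of the absolute value of each term has expectation at most $C\Lambda/\sqrt{nK}$. As there are at most $C\Lambda$ terms, this proves the theorem.

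*Terms due to the changes.* These terms vanish for $l\ge L$. For $l<L$, the measure $\bar p_l-p_j$ is a combination of the changes $w_t$ with $t\in I_l$ and $t>t_l$, with coefficients in $[-1,1]$. It therefore satisfies the hypothesis of Lemma 2 with $\sigma^2=d^2K2^{-l}$.

This measure is independent of $\mathcal G_l$ and $\mathcal G_{l-1}$, because those nets are built from tasks no later than $t_l$. (For $l=0$, only $\mathcal G_0$ is involved.) By (F2), the nets have at most $C2^{lq}$ elements. Lemma 2(a) and (13) bound the expected supremum by
$$Cd\sqrt K\,2^{l(q-2)/2}\le CdK^{(q-1)/2}\le\frac C{\sqrt{nK}}.$$

*Terms due to sampling.* For $l=0$, the claim follows from (6). Let $1\le l\le L+1$, and put $\rho=2^{l-1}\le K$.

By maximality of $\mathcal G_{l-1}$, the classifiers $h_l$ and $h_{l-1}$ disagree on at most a fraction $1/\rho$ of $D'_{t_{l-1}}$. Let $\Delta_l$ be the supremum of $\bar p_l\{h\ne g\}$ over all pairs $h,g\in\mathcal H$ with this property. By (7),
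$$\mathbb E\Delta_l\le\frac2\rho+\frac{C\Lambda}n+\mathbb E\sup_{f\in\mathcal F}\big|(\bar p_l-p_{t_{l-1}})(f)\big|.$$

Condition on $p_{t_{l-1}}$. The measure $\bar p_l-p_{t_{l-1}}$ is a combination of at most $K/\rho$ later changes with coefficients in $[0,1]$, and it is bounded below by $-p_{t_{l-1}}$. Apply Lemma 2(b) with $a=1$ and $\sigma^2=d^2K/\rho$. By (13), the last expectation is at most
$$C\big(d\sqrt K\rho^{(q-2)/2}+1/\rho\big)\le C/\rho .$$
Since $\rho\le n$, we conclude that $\mathbb E\Delta_l\le C\Lambda/\rho$.

Now condition on all the distributions and all the sets $D_t'$. The empirical distribution $\hat p_l$ is formed by $n_l\ge cnK/\rho$ independent samples with average distribution $\bar p_l$. The function $y\,(h_l(x)-h_{l-1}(x))/2$ is the difference of the indicators of the sets
$$\{h_l(x)=y\ne h_{l-1}(x)\}\qquad\text{and}\qquad\{h_{l-1}(x)=y\ne h_l(x)\}.$$
These sets belong to a class of bounded VC dimension, and their $\bar p_l$-probabilities are at most $\Delta_l$. Bound (6) and Jensen's inequality give
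$$\mathbb E\sup_h\big|(\hat p_l-\bar p_l)[h_l-h_{l-1}]\big|\le C\Big(\sqrt{\frac{\Lambda\,\mathbb E\Delta_l}{n_l}}+\frac\Lambda{n_l}\Big)\le C\Lambda\Big(\frac1{\sqrt{nK}}+\frac1n\Big)\le\frac{C\Lambda}{\sqrt{nK}},$$
where the last step uses $K\le n$. Summing the terms in (14) proves (5). ∎
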